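\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\erfc}{\operatorname{erfc}}

\begin{document}

\title[Condition numbers of random linear ODEs]{Condition numbers of random linear ordinary differential equations at all times: the real Gaussian case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how a relative perturbation of the initial value of $y'(t)=Ay(t)$ propagates over the whole half-line $t\geq0$, when $A$ is an $n\times n$ matrix with independent real standard Gaussian entries and $n\to\infty$. The norm is Euclidean, and the initial value and the direction of perturbation do not depend on $A$. There is a sharp transition at $t_n=\sqrt{(\log n)/2}$. Up to this time, the relative error is conserved within a factor $1+o(1)$. Beyond it, the directional condition number and the worst-case condition number, the latter divided by $\sqrt n$, converge to explicit random functions of $t/t_n$. The second of these is increasing. Consequently, the supremum over all times of the worst-case condition number equals its long-time value, within a factor tending to $1$ in probability. We also find the limit law of the time at which the long-time behavior begins, and the growth of the worst-case condition number before the transition, up to factors $n^{o(1)}$.
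\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\R^{n\times n}$ and consider the Ordinary Differential Equation (ODE)
\begin{equation}\label{ode}
y'(t)=Ay(t),\quad t\geq0,\qquad y(0)=y_0\neq0 .
\end{equation}
Let $\Vert\cdot\Vert$ be the Euclidean norm and $\widehat y_0=y_0/\Vert y_0\Vert$. If $y_0$ is moved along a unit vector $\widehat z_0$, then the relative error of $y(t)$ is the relative error of $y_0$ multiplied by the \emph{directional pointwise condition number}
\[
K(t,y_0,\widehat z_0)=\frac{\Vert \e^{tA}\widehat z_0\Vert}{\Vert \e^{tA}\widehat y_0\Vert}.
\]
The worst direction gives the \emph{pointwise condition number}
\[
K(t,y_0)=\frac{\Vert \e^{tA}\Vert}{\Vert \e^{tA}\widehat y_0\Vert}.
\]

Maset \cite{M0,M1} found the forms $K_\infty(t,y_0,\widehat z_0)$ and $K_\infty(t,y_0)$ that these numbers take as $t\to+\infty$. For generic data, they are obtained by keeping only the rightmost eigenvalue, or conjugate pair, in the spectral expansion of $\e^{tA}$. To use them at a finite time, one has to answer two questions. When does the asymptotic regime begin? How much larger can the condition number be before then? Both are raised in \cite{M1}, which refers to \cite{M2} for experiments and examples. The finite-time bounds of \cite[Section 6]{M1} involve all the eigenvalues and their condition numbers, and apply only once the rightmost term dominates.

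The aim of this paper is to answer both questions for a typical real ODE of large dimension. We take $A$ with independent standard Gaussian entries, take $y_0$ and $\widehat z_0$ independent of $A$, and let $n\to\infty$. We show that $K(t,y_0,\widehat z_0)$ stays at $1$ until the time
\[
t_n:=\sqrt{\tfrac12\log n},
\]
and we find the limits of $K(t,y_0,\widehat z_0)$ and $n^{-1/2}K(t,y_0)$ as random functions of $t/t_n$, uniformly on $[0,+\infty)$. It follows that $K(t,y_0)$ does not overshoot $K_\infty(t,y_0)$, to leading order. It also follows that the onset time, divided by $t_n$, has an explicit limit law.

The size of the solution of (\ref{ode}) for random $A$ has been studied before. For complex Gaussian matrices, Chalker and Mehlig \cite{MC} found that $\e^{-2\sqrt n\,t}\Vert y(t)\Vert^2$ decays on average like $(\sqrt n\,t)^{-1/2}$ for $n^{-1/2}\ll t\ll1$. Erd\H{o}s, Kr\"uger and Renfrew \cite{EKR1,EKR2} proved such laws for much more general matrices, for $\sqrt n\,t$ up to a small power of $n$. The work closest to our time scale is by Seleznova and D\"ornemann \cite{SD}. They estimate the moments of the Frobenius norm of the $k$-th power of a complex Gaussian matrix, and show that its relative variance ceases to be small for $k$ of order $\sqrt{n\log n}$. Moments do not give the typical behavior beyond that point. Moreover, the condition numbers require the operator norm and individual solutions, jointly and at all times.

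The mechanism of the transition is that of Derrida's random energy model \cite{De,Ru}: time acts as an inverse temperature, and the real parts of the eigenvalues act as energies. Their extreme values are known \cite{AP,CESX}. The difficulty is that $A$ is far from normal, since its rightmost eigenvalues have condition numbers $n^{1/4+o(1)}$. We show that the non-normality enlarges the numerator and the denominator of $K(t,y_0)$ by essentially the same factor.

\subsection{Plan of the paper}

Section \ref{S2} states the results. Section \ref{S3} collects estimates for the eigenvalues, and Section \ref{S4} studies the eigenvectors through the real Schur form. Section \ref{S5} determines the norms of $\e^{tA}$ for $t\leq t_n$. Section \ref{S6} treats the transition and proves the results. Section \ref{S7} concludes. Two appendices contain the computations with correlation functions and a moment estimate.

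\section{The condition numbers at all times}\label{S2}

From now on, the entries of $A$ are independent real standard Gaussian variables. The vectors $y_0\neq0$ and $\widehat z_0$, with $\Vert\widehat z_0\Vert=1$, are real and deterministic, and otherwise arbitrary for each $n$.

\subsection{The functions $\mathcal K$ and $\mathcal D_\vartheta$}

Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate one on $(0,+\infty)$. Independently, let $\zeta_j,\zeta_j'$, $j\geq1$, be independent standard complex Gaussian variables, with $\E|\zeta_j|^2=1$. For $s>1$ and an angle $\vartheta$, set
\begin{align*}
\mathcal K(s)&:=\Bigl(2\sum_{j\geq1}(\Gamma_1/\Gamma_j)^s|\zeta_j|^2\Bigr)^{-1/2},\\
\mathcal D_\vartheta(s)&:=\Biggl(\frac{\sum_{j\geq1}\Gamma_j^{-s}|\zeta_j\cos\vartheta+\zeta_j'\sin\vartheta|^2}{\sum_{j\geq1}\Gamma_j^{-s}|\zeta_j|^2}\Biggr)^{1/2}.
\end{align*}
For $0\leq s\leq1$, set $\mathcal K(s):=0$ and $\mathcal D_\vartheta(s):=1$. The values at $s=\infty$ are given by the terms with $j=1$.

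\subsection{The transition}

The following theorem is the main result.

\begin{theorem}\label{main}
Suppose that the angle between $y_0$ and $\widehat z_0$ tends to $\vartheta$. The matrices $A$ can be coupled with the variables $\Gamma_j,\zeta_j,\zeta_j'$ so that, in probability as $n\to\infty$,
\[
\sup_{s\geq0}\bigl|n^{-1/2}K(st_n,y_0)-\mathcal K(s)\bigr|\to0,\qquad
\sup_{s\geq0}\bigl|K(st_n,y_0,\widehat z_0)-\mathcal D_\vartheta(s)\bigr|\to0 .
\]
In the same coupling, $n^{-1/2}K_\infty(t,y_0)\to\mathcal K(\infty)$ and $K_\infty(t,y_0,\widehat z_0)\to\mathcal D_\vartheta(\infty)$ in probability, uniformly in $t$.
\end{theorem}

For $\epsilon\in(0,1)$, define the \emph{onset time}
\[
T_\epsilon:=\inf\Bigl\{T\geq0:\ \Bigl|\frac{K(t,y_0)}{K_\infty(t,y_0)}-1\Bigr|\leq\epsilon\ \text{ for all }t\geq T\Bigr\}.
\]

\begin{corollary}\label{cor}
As $n\to\infty$, the following hold.
\begin{itemize}
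\item[a)] $\sup_{0\leq t\leq t_n}|K(t,y_0,\widehat z_0)-1|\to0$ in probability. The time $t_n$ is sharp: if $\widehat z_0\perp y_0$, $s>1$ and $x>0$, then
\[
\Pp\bigl(K(st_n,y_0,\widehat z_0)\leq x\bigr)\to\frac s\pi\arg\bigl(1+x^{2+2/s}\e^{\ii\pi/s}\bigr).
\]
\item[b)] $\sup_{t\geq0}K(t,y_0)\big/\sup_{t\geq0}K_\infty(t,y_0)\to1$ in probability, and
\[
\Pp\Bigl(\sup_{t\geq0}K(t,y_0)\leq x\sqrt n\Bigr)\to\e^{-1/(2x^2)},\qquad x>0 .
\]
\item[c)] For $s>1$ and $\beta=(1-\epsilon)^{-2}-1$,
\[
\Pp(T_\epsilon\leq st_n)\to\Bigl(1+\int_1^\infty\frac{du}{1+\beta u^s}\Bigr)^{-1}.
\]
\end{itemize}
\end{corollary}

\subsection{The growth before the transition}

Before $t_n$, Theorem \ref{main} only says that $K(t,y_0)=o(\sqrt n)$. The next theorem gives the order of magnitude. We write ``w.h.p.'' for ``with probability tending to $1$''. We write $X\preceq Y$ if, for every $\epsilon>0$, w.h.p.\ $X\leq n^\epsilon Y$ holds \emph{simultaneously} for all values of the parameters in the stated range. We write $X\simeq Y$ if $X\preceq Y\preceq X$.

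\begin{theorem}\label{growth}
Let $r_1$ be the largest real part of an eigenvalue of $A$. For $t\geq0$, we have
\[
K(t,y_0)\simeq
\begin{cases}
(1+\sqrt n\,t)^{3/4}&\text{if }0\leq t\leq1,\\
\sqrt n\,\e^{-(t_n-t)^2/4}&\text{if }1\leq t\leq t_n,\\
\sqrt n&\text{if }t\geq t_n,
\end{cases}
\]
and $\Vert\e^{tA}\Vert\simeq\bigl(1+\sqrt n\min\{t,1\}\bigr)^{1/2}\e^{tr_1}$.
\end{theorem}

\begin{remark}
Adding a real multiple of the identity to $A$ does not change the condition numbers, and multiplying $A$ by a positive number rescales time. So the results also cover the stable systems $y'=(\sigma n^{-1/2}A-I)y$, $0<\sigma<1$, whose transition time is $\sigma^{-1}\sqrt{(n\log n)/2}$.
\end{remark}

\subsection{Notations}

Almost surely, the eigenvalues $\lambda_j$ of $A$ are simple. Let $v_j$ and $w_j$ be unit right (column) and left (row) eigenvectors with $w_jv_j>0$, chosen conjugate for conjugate eigenvalues. The condition number of $\lambda_j$ is $f_j:=1/(w_jv_j)$. We study
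\begin{equation}\label{M}
M(t):=\e^{t(A-\sqrt n)}=\sum_j f_j\,\e^{t(\lambda_j-\sqrt n)}\,v_jw_j .
\end{equation}
We also use:
\begin{itemize}
\item $\ell:=\log n$ and $b:=t_n/2$, so that $\e^{2b^2}=\e^{t_n^2/2}=n^{1/4}$;
\item $x(z):=\re z-\sqrt n$ and $x_j:=x(\lambda_j)$, with $\lambda_1$ a rightmost eigenvalue;
\item the open upper half-plane $\Hh$ and the disc $\Omega:=\{|z|\leq\sqrt n+\sqrt\ell\}$;
\item $S_R:=\{j:x_j\geq-R\}$ and $S:=S_{R_0}$, where $R_0$ is the power of two in $[\ell^3,2\ell^3)$.
\end{itemize}
The letters $C,c$ denote positive constants independent of $n$, and $n$ is large. We often use the Schur test: the norm of a Hermitian (block) matrix is at most the largest row sum of the norms of its entries.

\section{The eigenvalues $\lambda_j$ and the numbers $f_j$}\label{S3}

Let $\gamma:=\frac12(\ell-5\log\ell-\log(2\pi^4))$ and $\xi(z):=2\sqrt\gamma\,x(z)-\gamma$. We recall the following result from \cite{AP} and \cite[Theorems 1 and 2]{CESX}.

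\begin{theorem}\label{poisson}
The points $(\xi,\eta)=\bigl(\xi(\lambda_j),(\gamma/n)^{1/4}\im\lambda_j\bigr)$, $\lambda_j\in\Hh$, converge in law, on every set $\{\xi\geq-m,\ \eta\geq0\}$, to a Poisson process of intensity $\pi^{-1/2}\e^{-\xi-\eta^2}$. W.h.p., the rightmost eigenvalues are not real.
\end{theorem}

In particular, $x_1/b\to1$ in probability. The next three lemmas are proved in Appendix \ref{AppA}.

\begin{lemma}\label{counts}\quad
\begin{itemize}
\item[a)] W.h.p., $\Vert A\Vert\leq3\sqrt n$, the spectrum lies in $\Omega$, and every unit disc contains at most $C\ell$ non-real eigenvalues.
\item[b)] The mean density of the real eigenvalues is at most $C\e^{-(|\lambda|-\sqrt n)_+^2/2}$.
\item[c)] $|S_R|\simeq n^{1/4}R^{3/2}$ for $\ell\leq R\leq\sqrt n$, also if only non-real eigenvalues are counted.
\item[d)] For fixed $a\in(0,1)$, $\#\{j:x_j\geq ab\}\succeq n^{(1-a^2)/4}$.
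\item[e)] The points $\xi(\lambda_j)$ with $\lambda_j\in\Omega\cap\Hh$ and $x_j\geq b/2$ have mean density at most $C\e^{-\xi}$.
\item[f)] W.h.p., $\sum|\lambda_j-\lambda_k|^{-2}\leq n^{-0.009}$, where the sum is over $j\neq k$ with $x_j,x_k\geq0.72\,b$.
\end{itemize}
\end{lemma}

By a) and b), w.h.p.\ we have, for all $j$,
\begin{equation}\label{rowsums}
\sum_{k\in S}\min\{1,|\lambda_j-\lambda_k|^{-1}\}\leq\ell^C,\qquad
\sum_{\lambda_k\notin\R}\min\{1,|\lambda_j-\lambda_k|^{-2}\}\leq\ell^C .
\end{equation}

For $z\in\C$ and $r\geq1$, let $F_{z,r}(\mu):=\max\{r,|\mu-z|\}^{-2}$. For a function $F$ on $\C$, let $L(F):=\sum_{\lambda_j\notin\R}F(\lambda_j)$ and $L^\circ(F):=L(F)-\E L(F)$.

\begin{lemma}\label{linear}
Let $0\leq F\leq F_{z,r}$, $\sigma^2:=r^{-2}+(r+|\im z|)^{-1/2}$ and $|\theta|\leq\Theta r^2$. With $C$ depending only on $\Theta$:
\begin{itemize}
\item[a)] $\E\,\e^{\theta L^\circ(F)}\leq\e^{C\theta^2\sigma^2}$;
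\item[b)] if $\im z\geq2r^2$ and $N_B$ is the number of eigenvalues in a square $B\ni z$ of diameter at most $1$, then $\E\bigl[N_B\,\e^{\theta L^\circ(F)}\bigr]\leq C\e^{C\theta^2\sigma^2}\,\E N_B$;
\item[c)] $\bigl|\E L(F)-\pi^{-1}\int_{|\mu|\leq\sqrt n}F\bigr|\leq Cr^{-1/2}$.
\end{itemize}
\end{lemma}

Integration in polar coordinates gives
\begin{equation}\label{disc}
\frac1\pi\int_{|\mu|\leq\sqrt n}F_{z,r}=\log\frac{|z|^2}{|z|^2-n}\qquad\text{if }|z|\geq\sqrt n+r .
\end{equation}
For fixed $\epsilon>0$, part a) with $\theta=\pm20/\epsilon$ gives
\begin{equation}\label{crude}
\Pp\bigl(|L^\circ(F)|>\epsilon\ell\bigr)\leq n^{-10}.
\end{equation}
All the functions $F$ used below are $Cr^{-3}$-Lipschitz in $z$. By a grid of mesh $1/n$, a bound such as (\ref{crude}) therefore holds w.h.p.\ for all $|z|\leq2n$ at once, up to an error $Cr^{-3}$. In particular, it can be used when $z$ depends on the spectrum.

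\begin{lemma}\label{overlaps}
W.h.p., $f_j\leq n^2$ for all $j$. Moreover, for the integers $m\geq-R_0$,
\[
\sum_{j:\ m\leq x_j<m+1}f_j^2\preceq n^{3/4}\e^{-2m_+^2}.
\]
\end{lemma}

\section{The vectors $v_j$ and $w_j$}\label{S4}

\subsection{The real Schur form}

For a square matrix $T$ with eigenvalues $\mu_i$, let $\dep(T):=(\Vert T\Vert_F^2-\sum|\mu_i|^2)^{1/2}$ be its departure from normality.

Condition on the spectrum $\Lambda$ of $A$, and order the real eigenvalues and the conjugate pairs in any way that depends only on $\Lambda$. Then $A$ is orthogonally similar to a block upper triangular matrix whose diagonal blocks $Z_k$, of order one or two, carry the eigenvalues in this order. Let $N_k$ be the part of the $k$-th block column above $Z_k$, and let $d_k:=\dep(Z_k)$. By Edelman's computation of the Jacobian \cite{Ed}, this form can be chosen so that, given $\Lambda$:
\begin{itemize}
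\item the matrices $N_k$ and $Z_k$ are all independent;
\item the entries of $N_k$ are independent standard Gaussian variables;
\item for a pair with imaginary parts $\pm\omega$, the density of $d_k$ is proportional to $d\,\e^{-d^2/2}(d^2+4\omega^2)^{-1/2}$.
\end{itemize}
In particular, $d_k^2$ is stochastically smaller than a $\chi^2$ variable with two degrees of freedom.

\subsection{Angles between invariant subspaces}

The next lemma extends to subspaces a familiar bound for two eigenvectors (see \cite{BZ}).

\begin{lemma}\label{angles}\quad
\begin{itemize}
\item[a)] Let $u,u'$ be unit vectors in invariant subspaces of a matrix $T$, whose eigenvalues are within distance $r$ of $\mu$ and $\mu'$, respectively. Then
\[
|u^Hu'|\leq\frac{2r+4\dep(T)}{|\mu-\mu'|}.
\]
\item[b)] W.h.p., for every $m$, the restriction of $A$ to any complex invariant subspace of dimension $m$ has departure at most $Cm\sqrt\ell$. The same holds for $A^T$.
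\end{itemize}
\end{lemma}

\begin{proof}
Let $d=\dep(T)$. A complex Schur form that begins with a basis of an invariant subspace shows that restriction does not increase the departure. Hence $\Vert(T-\mu)u\Vert\leq r+d$ and $\Vert(T-\mu')u'\Vert\leq r+d$. Since $T$ is within distance $d$ of a normal matrix, $\Vert(T-\mu)^Hu\Vert\leq r+3d$. Now a) follows from
\[
(\mu'-\mu)\,u^Hu'=u^H(T-\mu)u'-u^H(T-\mu')u'.
\]
For b), it suffices to consider sets of $m$ eigenvalues closed under conjugation. Put such a set first in the real Schur form. Its squared departure is stochastically smaller than a $\chi^2$ variable with $m^2$ degrees of freedom, so it exceeds $Cm^2\ell$ with probability at most $n^{-3m}$. There are at most $n^m$ such sets.
\end{proof}

In particular, w.h.p.,
\begin{equation}\label{gram}
|v_j^Hv_k|+|w_jw_k^H|\leq\frac{C\sqrt\ell}{|\lambda_j-\lambda_k|}\qquad\text{for all }j\neq k .
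\end{equation}
By (\ref{rowsums}) and the Schur test, the matrix $V_S$ with columns $v_j$, $j\in S$, satisfies
\begin{equation}\label{VS}
\Vert V_S\Vert\preceq1 .
\end{equation}

\subsection{Products along the Schur form}

Revealing the columns of the Schur form one at a time leads to products. For complex matrices, this idea is due to Chalker and Mehlig \cite{MC}, and it was developed by Bourgade and Dubach \cite{BD}.

Let $z$ depend only on $\Lambda$. For a block $Z_k$ that does not have $z$ as an eigenvalue, let $a_k$ be the sum of $|z-\mu|^{-2}$ over its eigenvalues $\mu$, and let
\[
Y_k:=\Vert U_kN_k(z-Z_k)^{-1}\Vert_F^2+c_k\Vert(z-Z_k)^{-1}\Vert_F^2 .
\]
Here the matrix $U_k$ and the number $c_k\geq0$ are determined by $\Lambda$ and the earlier columns, and $\Vert U_k\Vert_F^2+c_k=1$. Such variables appear in two ways.

\begin{itemize}
\item Let $z$ be an eigenvalue of a block before the $k$-th one. Let $w^{[k]}$ consist of the first $k$ blocks of its left eigenvector in the Schur basis. The $k$-th block is $w^{[k-1]}N_k(z-Z_k)^{-1}$. Hence, with $U_k=w^{[k-1]}/\Vert w^{[k-1]}\Vert$ and $c_k=0$,
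\begin{equation}\label{prodw}
\Vert w^{[k]}\Vert^2=\Vert w^{[k-1]}\Vert^2(1+Y_k).
\end{equation}
\item Let $z\notin\Lambda$, and let $G_k$ be the resolvent at $z$ of the leading $k$ blocks. Its last block column consists of $G_{k-1}N_k(z-Z_k)^{-1}$ and $(z-Z_k)^{-1}$. Hence, with $c_k=(1+\Vert G_{k-1}\Vert_F^2)^{-1}$ and $U_k=\sqrt{c_k}\,G_{k-1}$,
\begin{equation}\label{prodR}
1+\Vert(z-A)^{-1}\Vert_F^2=\prod_k(1+Y_k).
\end{equation}
\end{itemize}

\begin{lemma}\label{product}
Let $I$ be a set of blocks determined by $\Lambda$, and let $p\neq0$ be an integer with $|p|\,a_k\leq1/12$ for $k\in I$. Then
\[
\E\Bigl[\prod_{k\in I}(1+Y_k)^p\Bigm|\Lambda\Bigr]\leq\exp\Bigl(p\sum_{k\in I}a_k+Cp^2\sum_{k\in I}a_k^2\Bigr).
\]
\end{lemma}

\begin{proof}
It suffices to bound one factor, given the earlier columns. We drop the index $k$. The complex Schur form of $Z$ shows that $\beta:=\Vert(z-Z)^{-1}\Vert_F^2$ lies in $[a,a+a^2d^2/4]$. Given also $Z$, the variable $Y$ is a non-negative constant plus a non-negative Gaussian quadratic form, and its mean is $\beta$. So its $L^m$ norm is at most $m\beta$. Since the $L^m$ norm of $d^2$ is at most $2m$, we obtain
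\[
a\leq\E Y\leq a+a^2/2,\qquad \E Y^m\leq(2ma)^m\quad\text{if }ma\leq2 .
\]
For $p>0$, the binomial formula and $\binom pm\leq(\e p/m)^m$ give
\[
\E(1+Y)^p\leq1+p(a+a^2/2)+\sum_{m\geq2}(2\e pa)^m\leq1+pa+Cp^2a^2 .
\]
For $p<0$, use $(1+Y)^p\leq1+pY+p^2Y^2$.
\end{proof}

We now give three applications of this lemma.

\subsection{The resolvent to the right of the spectrum}

\begin{proposition}\label{resolvent}
Let $\alpha:=r_1+\ell^{1/4}$. Then $\Vert(z-A)^{-1}\Vert\preceq n^{1/4}$ for $\re z=\alpha$.
\end{proposition}

\begin{proof}
Fix a small $\epsilon>0$. We may assume that $r_1\geq\sqrt n$ and, since $\Vert A\Vert\leq3\sqrt n$, that $|z|\leq n$. All $a_k$ are at most $2\ell^{-1/2}$, and
\[
\sum_ka_k\leq L(F_{z,1})+\sum_{\lambda_j\in\R}\max\{1,\sqrt n-\lambda_j\}^{-2}.
\]
The last sum does not depend on $z$ and has bounded mean, by Lemma \ref{counts} b). By Lemma \ref{linear} c), (\ref{disc}) and (\ref{crude}), w.h.p.\ $\sum_ka_k\leq(\frac12+\epsilon)\ell$ for all such $z$. For these spectra, (\ref{prodR}) and Lemma \ref{product} give
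\[
\E\bigl[\Vert(z-A)^{-1}\Vert_F^{2p}\bigm|\Lambda\bigr]\leq n^{p(1/2+2\epsilon)}
\]
for every fixed $p\geq1$. Take $p\geq3/\epsilon$ and use Markov's inequality on a grid of mesh $1/n$. W.h.p., $\Vert(z-A)^{-1}\Vert^2\leq n^{1/2+3\epsilon}$ on the grid. The Neumann series extends the bound to the other points.
\end{proof}

\subsection{Left eigenvectors and right invariant subspaces}

The next proposition is the source of our lower bounds. It says that the left eigenvectors of the eigenvalues in $S_R$ are nearly orthogonal to the whole span of the corresponding right eigenvectors.

\begin{proposition}\label{leftright}
Let $R\in[\ell,\sqrt n]$ be a power of two. Let $\Pi_R$ be the orthogonal projection onto the span of the $v_j$, $j\in S_R$, and let $\widetilde w_j:=w_j\Pi_R$. Then
\[
|\widetilde w_j\widetilde w_k^H|\preceq\frac R{\sqrt n}\min\{1,|\lambda_j-\lambda_k|^{-1}\},\qquad j,k\in S_R .
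\]
\end{proposition}

\begin{proof}
Put $S_R$ first in the Schur form. Then $\widetilde w_j$ consists of the first $|S_R|$ coordinates of $w_j$. Let $z=\lambda_j$, and let $I$ be the set of blocks with $x\leq-2R$. By (\ref{prodw}),
\[
\Vert\widetilde w_j\Vert^2\leq\prod_{k\in I}(1+Y_k)^{-1}.
\]
For $k\in I$ we have $a_k\leq2R^{-2}$. Moreover, $\sum_{k\in I}a_k\geq L(F)$, where $F=F_{z,R}\mathbf 1_{\{x\leq-2R\}}$.

We bound the mean of $L(F)$ for deterministic $z\in\Omega$ with $x(z)\geq-R$. Choose $z'$ with $|z'|=\sqrt n+R$ and $|z-z'|\leq2R$. By scaling, the integral of $F_{z,R}$ over $\{-2R\leq x\leq0\}$ and the integral of $|F_{z,R}-F_{z',R}|$ over $\C$ are bounded. Thus Lemma \ref{linear} c) and (\ref{disc}) give $\E L(F)\geq\log(\sqrt n/R)-C$. By (\ref{crude}), w.h.p.
\[
\sum_{k\in I}a_k\geq\log(\sqrt n/R)-2\epsilon\ell
\]
for all $j$ and $R$. Lemma \ref{product}, with $p$ a large negative constant, and Markov's inequality now give $\Vert\widetilde w_j\Vert^2\preceq R/\sqrt n$.

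For $j\neq k$, put the blocks of $\lambda_j$ and $\lambda_k$ last among those of $S_R$. Then $\widetilde w_j$ and $\widetilde w_k$ are supported on these blocks. They are left eigenvectors of the corresponding diagonal submatrix, which has order at most four. Its departure is at most $C\sqrt\ell$, except with probability $n^{-3}$. Apply Lemma \ref{angles} a) to its transpose, with $r=0$.
\end{proof}

\subsection{The outlying eigenvalues}

Let $J$ be the set of indices with $\lambda_j\in\Hh$ and $x_j\geq\frac34b$. We number them $1,2,\ldots,|J|$ by decreasing real part, and set
\[
X_j:=\frac{t_n}{\sqrt n}\,f_j^2,\qquad j\in J .
\]

\begin{proposition}\label{outliers}\quad
\begin{itemize}
\item[a)] W.h.p., the Gram matrices of $(v_j,\overline{v_j})_{j\in J}$ and of $(w_j,\overline{w_j})_{j\in J}$ are within $n^{-c}$ of the identity in the Frobenius norm.
\item[b)] W.h.p., $C^{-1}\leq X_j\leq C$ for all $j\in J$.
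\item[c)] For every fixed $j$, $X_j\to1$ in probability.
\end{itemize}
\end{proposition}

\begin{proof}
Part a) follows from (\ref{gram}) and Lemma \ref{counts} f).

Let $r:=0.03\,b$ and $\Omega_0:=\{z\in\Omega:x(z)\geq\frac34b,\ \im z\geq\ell^2\}$. By Lemma \ref{counts} f), w.h.p.\ every $\lambda_j$, $j\in J$, lies in $\Omega_0$ and is at distance at least $r$ from all other eigenvalues. For $z\in\Omega_0$, we have $\sigma^2\leq C/\ell$ in Lemma \ref{linear}. Apply part a) of that lemma, with $\theta=\pm\ell$, to $F_{z,r}$ and to $r^2F_{z,r}^2$. The second statistic has bounded mean. Hence w.h.p., for all $z\in\Omega_0$,
\begin{equation}\label{unif}
L(F_{z,r})=\log\frac{\sqrt n}{2(|z|-\sqrt n)}+L^\circ(F_{z,r})+o(1),\quad
|L^\circ(F_{z,r})|\leq C,\quad L(F_{z,r}^2)\leq\frac C\ell .
\end{equation}
The first relation comes from Lemma \ref{linear} c) and (\ref{disc}). For $z\in\Omega_0$, we also have
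\[
\sum_{\lambda_k\in\R}|z-\lambda_k|^{-2}\leq C\sum_{\lambda_k\in\R}(\ell^4+x_k^2)^{-1}.
\]
The right-hand side has mean $O(\ell^{-2})$, so it is at most $1/\ell$ w.h.p.

Now let $j\in J$, put its block first, and take $z=\lambda_j$. Over the other blocks,
\[
\sum a_k=L(F_{z,r})+O(1/\ell),\qquad\sum a_k^2\leq C/\ell,\qquad\max a_k\leq C/\ell .
\]
The right eigenvector is supported on the first block. So (\ref{prodw}) gives
\[
f_j^2=\Bigl(1+\frac{d_1^2}{4(\im\lambda_j)^2}\Bigr)\prod_{k\geq2}(1+Y_k),
\]
where the first factor is the squared condition number of $\lambda_j$ as an eigenvalue of $Z_1$. This factor is $1+o(1)$, except with probability $n^{-2}$. By Lemma \ref{product}, used with both signs,
\begin{equation}\label{tail}
\Pp\Bigl(\Bigl|\sum\log(1+Y_k)-\sum a_k\Bigr|>u\Bigm|\Lambda\Bigr)\leq2\e^{-pu+Cp^2/\ell}
\end{equation}
for the integers $1\leq p\leq c\ell$. With $p=\lfloor c\ell\rfloor$ and $u$ a large constant, this is at most $n^{-2}$. Since $\frac34b\leq|\lambda_j|-\sqrt n\leq\sqrt\ell$, part b) follows from (\ref{unif}).

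For c), fix $j$. Theorem \ref{poisson} gives $2(|\lambda_j|-\sqrt n)/t_n\to1$. With $p=\lfloor\sqrt\ell\rfloor$, the bound (\ref{tail}) tends to zero for every $u>0$. It remains to show that $L^\circ(F_{z,r})$, evaluated at $z=\lambda_j$, tends to zero.

Fix $m$ and $\epsilon>0$. Cover $\{z\in\Omega_0:\xi(z)\geq-m\}$ by disjoint squares $B$ of side $1/n$, each containing a point $z_B$ of this set. By Theorem \ref{poisson}, they contain $\lambda_j$ with probability close to $1$ if $m$ is large. By Lemma \ref{counts} e) and (\ref{qbounds}), $\sum_B\E N_B\leq C\e^m$. Lemma \ref{linear} b), with $\theta=\pm\sqrt\ell$, gives
\[
\sum_B\E\bigl[N_B\,\mathbf 1\{|L^\circ(F_{z_B,r})|>\epsilon\}\bigr]\leq C\e^{m-\epsilon\sqrt\ell}\to0 .
\]
Since $L^\circ(F_{z,r})$ varies by $O(r^{-3})$ on each square, c) follows.
\end{proof}

\begin{remark}
In \cite{M1}, the oscillations of $K_\infty$ are governed by $V_1=|v_1^Tv_1|$ and $W_1=|w_1w_1^T|$. Apply (\ref{gram}) to $\lambda_1$ and $\overline{\lambda_1}$, and use Theorem \ref{poisson}. This gives $V_1,W_1\preceq n^{-1/4}$. So the critical and supercritical cases of \cite{M1} have vanishing probability.
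\end{remark}

\section{The norms $\Vert M(t)\Vert$ and $\Vert M(t)\Vert_F$ for $t\leq t_n$}\label{S5}

Since $f_j\leq n^2$, w.h.p.\ we have, in the Frobenius norm,
\begin{equation}\label{trunc}
M(t)=\sum_{j\in S_R}f_j\,\e^{t(\lambda_j-\sqrt n)}\,v_jw_j+O(n^3\e^{-\ell^2})\qquad\text{whenever }tR\geq\ell^2 .
\end{equation}
For such $t$ and $R$, the matrices $M(t)$ and $\Pi_RM(t)$ differ by a negligible amount, while $\Vert w_jM(t)\Vert=\e^{tx_j}$. Let $I\subset S_R$, and let $\widetilde W_I$ have the rows $\widetilde w_j$, $j\in I$. Then
\begin{equation}\label{lower}
\sum_{j\in I}\e^{2tx_j}\leq2\Vert\widetilde W_IM(t)\Vert_F^2+o(1).
\end{equation}

\subsection{Short times}

\begin{proposition}\label{short}
For $0\leq t\leq1/\ell$, we have
\[
\Vert M(t)\Vert^2\simeq1+\sqrt n\,t\quad\text{and}\quad\Vert M(t)\Vert_F^2\simeq n(1+\sqrt n\,t)^{-1/2}.
\]
\end{proposition}

\begin{proof}
Let $\tau=\sqrt n\,t$ and $B=A/\sqrt n$, so that $M(t)=\sum_k\e^{-\tau}\tau^kB^k/k!$. By Lemma \ref{moments} of Appendix \ref{AppB} and Markov's inequality, $\Vert B^k\Vert\preceq\sqrt k$ for $1\leq k\leq\sqrt{n/\ell}$. The larger $k$ contribute $o(1)$, because $\Vert B\Vert\leq3$ and $\tau\leq\sqrt n/\ell$. Hence $\Vert M(t)\Vert^2\preceq1+\tau$.

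If $\tau\leq\ell^3$, then Lemma \ref{counts} c) gives
\[
n\Vert M(t)\Vert^2\geq\Vert M(t)\Vert_F^2\geq\sum_j\e^{2tx_j}\geq\e^{-2}|S_{\sqrt n/\ell^3}|\succeq n,
\]
and both claims follow.

If $\tau\geq\ell^3$, let $R$ be the power of two in $[\ell^2/t,2\ell^2/t)$. Let $I$ consist of the $j\in S_{1/t}$ with $\lambda_j\notin\R$. Then $|I|\simeq|S_R|\simeq n\tau^{-3/2}$. By Proposition \ref{leftright} and (\ref{rowsums}), $\Vert\widetilde W_I\widetilde W_I^H\Vert_F\preceq\tau^{-1}|I|^{1/2}$. So (\ref{lower}) gives
\[
|I|\preceq\Vert\widetilde W_IM(t)\Vert_F^2\leq\Vert\widetilde W_I\widetilde W_I^H\Vert_F\,\Vert M(t)\Vert\,\Vert M(t)\Vert_F\preceq\tau^{-1/2}|I|^{1/2}\Vert M(t)\Vert_F .
\]
The sum in (\ref{trunc}) has rank at most $|S_R|$. Therefore
\[
\tau|I|\preceq\Vert M(t)\Vert_F^2\preceq|S_R|\,\Vert M(t)\Vert^2\preceq\tau|I|,
\]
which proves both claims.
\end{proof}

\subsection{Intermediate times}

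\begin{proposition}\label{middle}
For $1/\ell\leq t\leq t_n$, we have
\[
\Vert M(t)\Vert^2\simeq n^{1/2}\e^{2tx_1}\simeq n^{1/2}\e^{tt_n}\quad\text{and}\quad\Vert M(t)\Vert_F^2\simeq n^{3/4}\e^{t^2/2}.
\]
\end{proposition}

\begin{proof}
We use (\ref{trunc}) and (\ref{lower}) with $R=R_0$. Note that $\e^{2tx_1}\simeq\e^{tt_n}$, because $x_1/b\to1$.

\emph{Lower bounds.} By Proposition \ref{leftright}, (\ref{rowsums}) and the Schur test, $\Vert\widetilde W_S\Vert^2\preceq n^{-1/2}$. Taking $I=\{1\}$ and $I=S$ in (\ref{lower}), we obtain
\[
\Vert M(t)\Vert^2\succeq n^{1/2}\e^{2tx_1},\qquad\Vert M(t)\Vert_F^2\succeq n^{1/2}\sum_{j\in S}\e^{2tx_j}.
\]
By Lemma \ref{counts} d), the last sum is $\succeq n^{(1-a^2)/4}\e^{2tab}$ for every fixed $a\in(0,1)$. At $a=t/t_n$, this expression equals $n^{1/4}\e^{t^2/2}$. An arbitrarily fine finite grid of values of $a$ gives the lower bound for all $t$.

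\emph{Upper bound for the Frobenius norm.} By (\ref{trunc}), (\ref{VS}), Lemma \ref{overlaps} and the inequality $2tm-2m_+^2\leq t^2/2$,
\[
\Vert M(t)\Vert_F^2\preceq1+\sum_{j\in S}f_j^2\e^{2tx_j}\preceq n^{3/4}\e^{t^2/2}.
\]

\emph{Upper bound for the operator norm.} We split $\e^{t(A-\alpha)}$ into frequency bands, with $\alpha$ as in Proposition \ref{resolvent}. We bound each band by the resolvent, and then show that different bands are nearly orthogonal.

Let $\psi$ be smooth, supported in $[-\frac12,\frac12]$, with $\psi(0)=1$. For $\omega\in\R$, set
\[
\varphi_\omega(z):=\frac1{2\pi}\int\psi(\ell u)\,\e^{(t+u)(z-\alpha)-\ii u\omega}\,du .
\]
By Fourier inversion, $\int\varphi_\omega(z)\,d\omega=\e^{t(z-\alpha)}$. Since $t+u\geq0$ on the support, integration by parts gives, for every $p$,
\begin{equation}\label{decay}
|\varphi_\omega(z)|\leq C_p\bigl(1+|z-\alpha-\ii\omega|/\ell\bigr)^{-p},\qquad\re z\leq\alpha .
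\end{equation}
Cauchy's formula on the line $\re z=\alpha$ and Proposition \ref{resolvent} give $\Vert\varphi_\omega(A)\Vert\preceq n^{1/4}$, uniformly in $\omega$ and $t$.

Fix a small $\epsilon>0$ and let $D=n^\epsilon$. For $m\in\mathbb Z$, let
\[
B_m:=\int_{mD}^{(m+1)D}\varphi_\omega(A)\,d\omega,\qquad I_m:=\{j:|\lambda_j-\alpha-\ii mD|\leq2D\}.
\]
Let $B_m'$ be the part of the spectral expansion of $B_m$ with $j\in I_m$. In every discarded term, $|\lambda_j-\alpha-\ii\omega|\geq D$. So $f_j\leq n^2$ and (\ref{decay}), with $p$ large, give $\sum_m\Vert B_m-B_m'\Vert\leq1$. In particular, $\Vert B_m'\Vert\preceq Dn^{1/4}$. By Lemma \ref{counts} a) and b), w.h.p.\ $|I_m|\leq D^3$ for all $m$, and $I_m$ is empty for $|m|>n$.

Let the columns of $E_m$ be an orthonormal basis of the span of the $v_j$, $j\in I_m$. Apply Lemma \ref{angles} to the restriction of $A$ to the sum of two such spans. This gives
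\[
\Vert E_m^HE_{m'}\Vert\leq\frac{CD^3}{|m-m'|},\qquad m\neq m'.
\]
By the Schur test, the matrix $E$ formed by all the $E_m$ side by side satisfies $\Vert E\Vert^2\leq CD^3\ell$. The same holds for the matrix $E'$ built from the $w_j^H$. We can write $B_m'=E_mC_m(E_m')^H$ with $\Vert C_m\Vert=\Vert B_m'\Vert$. Hence
\[
\Vert\e^{t(A-\alpha)}\Vert\leq1+\Vert E\Vert\,\Vert E'\Vert\max_m\Vert C_m\Vert\preceq D^4n^{1/4}.
\]
Since $\epsilon$ is arbitrary and $\e^{t(\alpha-r_1)}\leq\e^{\ell^{3/4}}=n^{o(1)}$, the proof is complete.
\end{proof}

\section{The transition and the asymptotic condition numbers}\label{S6}

\subsection{Proof of Theorem \ref{main}}

Let $g,g'$ be standard Gaussian vectors in $\R^n$, independent of each other and of $A$, and let $g''=g\cos\vartheta+g'\sin\vartheta$. The law of $A$ is invariant under orthogonal conjugation. So we may rotate the pair $(\widehat y_0,\widehat z_0)$ into the frame obtained by orthonormalizing $(g,g')$. Then
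\[
\sqrt n\,\widehat y_0=(1+o(1))\,g,\qquad\sqrt n\,\widehat z_0=g''+o(1)\,g+o(1)\,g',
\]
where, in this section, $o(1)$ denotes scalars that tend to zero in probability, uniformly in $t$. For $t=st_n$, set
\[
P_n(s):=\frac{\Vert M(t)\Vert^2}{\Vert M(t)\Vert_F^2},\qquad H_n(s):=\frac{\Vert M(t)g\Vert^2}{\Vert M(t)\Vert_F^2}.
\]
Define $H_n'$ and $H_n''$ in the same way from $g'$ and $g''$. Then
\begin{equation}\label{KPH}
\begin{split}
K(t,y_0)^2&=(1+o(1))\,nP_n/H_n,\\
K(t,y_0,\widehat z_0)&=(1+o(1))\,\frac{\sqrt{H_n''}+o(1)\sqrt{H_n}+o(1)\sqrt{H_n'}}{\sqrt{H_n}}.
\end{split}
\end{equation}
For $s>1$, let
\[
\Sigma(s):=\sum_j(\Gamma_1/\Gamma_j)^s,\quad P(s):=\frac1{2\Sigma(s)},\quad H(s):=\frac1{\Sigma(s)}\sum_j(\Gamma_1/\Gamma_j)^s|\zeta_j|^2 .
\]
For $s\leq1$, let $P(s):=0$ and $H(s):=1$. We show that $P_n\to P$ and $H_n\to H$ uniformly, and that $H$ is continuous and positive on $[0,\infty]$. The same argument applies to $H_n'$ and $H_n''$, with $\zeta_j'$ and $\zeta_j\cos\vartheta+\zeta_j'\sin\vartheta$ in place of $\zeta_j$. By (\ref{KPH}), this gives the first part of the theorem.

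\emph{Step 1: the range $s\leq0.9$.} Propositions \ref{short} and \ref{middle} give
\begin{equation}\label{Pn}
P_n\simeq n^{-1}(1+\sqrt n\,t)^{3/2}\ \text{ for }t\leq1/\ell,\qquad P_n\simeq\e^{-(t_n-t)^2/2}\ \text{ for }1/\ell\leq t\leq t_n .
\end{equation}
So $P_n(s)\preceq n^{-1/400}$ for $s\leq0.9$. Given $A$, the variable $H_n(s)$ is a weighted mean of squares of independent standard Gaussian variables, with largest weight $P_n(s)$. By Bernstein's inequality,
\[
\Pp\bigl(|H_n(s)-1|>\epsilon\bigm|A\bigr)\leq2\e^{-c\epsilon^2/P_n(s)},\qquad0<\epsilon<1 .
\]
As a function of $t$, $\log H_n$ is $4\Vert A\Vert$-Lipschitz. A grid of mesh $1/n$ gives $H_n\to1$ uniformly on $[0,0.9]$.

\emph{Step 2: for $s\geq0.9$, only $J$ matters.} Let $M'(t)$ be the part of (\ref{M}) with $x_j<\frac34b$. W.h.p., the other terms are those of $J$ and their conjugates. Also, $\max_j|w_jg|^2\leq C\ell$ w.h.p. By (\ref{trunc}) and (\ref{VS}),
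\[
\Vert M'(t)\Vert_F^2+\Vert M'(t)g\Vert^2\preceq1+\sum_{j\in S,\ x_j<3b/4}f_j^2\e^{2tx_j}.
\]
Since $2t\geq3b$, each term has $\e^{2t(x_j-3b/4)}\leq\e^{3b(x_j-3b/4)}$. Moreover, $3b(m-\frac34b)-2m_+^2\leq-\frac98b^2=-\frac9{64}\ell$ for all $m$. By Lemma \ref{overlaps}, the right-hand side is $\preceq n^{39/64}\e^{3tb/2}$. Let $c(t):=\sqrt n\,\e^{2tx_1}/t_n$. Since $x_1/b\to1$, we obtain, for all $t\geq0.9\,t_n$,
\begin{equation}\label{rem}
\frac{\Vert M'(t)\Vert_F^2+\Vert M'(t)g\Vert^2}{c(t)}\preceq n^{7/64}\e^{-2t(x_1-3b/4)}\preceq n^{7/64-9/80}=n^{-1/320}.
\end{equation}

\emph{Step 3: the coupling.} For $j\in J$, let $\xi_j:=\xi(\lambda_j)$ and
\[
\pi_j(s):=\e^{2t(x_j-x_1)}=\exp\bigl(s(t_n/\sqrt\gamma)(\xi_j-\xi_1)\bigr).
\]
Here $t_n/\sqrt\gamma\geq1$ and $t_n/\sqrt\gamma\to1$. By Theorem \ref{poisson} and Skorokhod's representation, we may assume that $\xi_j\to-\log(2\Gamma_j)$ for every $j$. Then $\pi_j(s)\to(\Gamma_1/\Gamma_j)^s$ uniformly for $s\geq0.9$.

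Given $A$, the real vector $\sqrt2\,(\re w_jg,\im w_jg)_{j\in J}$ is centered Gaussian. Its covariance is unitarily similar to the Gram matrix of $(w_j,\overline{w_j})_{j\in J}$. By Proposition \ref{outliers} a), its relative entropy with respect to a standard Gaussian vector tends to zero. By Pinsker's inequality, so does the distance in total variation. We may therefore choose $\zeta_j,\zeta_j'$, independent of $A$ and the $\Gamma_j$, so that w.h.p.\ $w_jg=\zeta_j$ and $w_jg'=\zeta_j'$ for all $j\in J$.

Set
\[
\Sigma_n(s):=\sum_{j\in J}X_j\pi_j(s),\qquad\Sigma_n^\zeta(s):=\sum_{j\in J}X_j\pi_j(s)|\zeta_j|^2 .
\]
These are at least $X_1$ and $X_1|\zeta_1|^2$, respectively. So Proposition \ref{outliers} and (\ref{rem}) give, for $s\geq0.9$,
\begin{equation}\label{three}
\begin{split}
\Vert M(t)\Vert^2&=(1+o(1))\,c(t)\max_{j\in J}X_j\pi_j(s)=(1+o(1))\,c(t),\\
\Vert M(t)\Vert_F^2&=(2+o(1))\,c(t)\,\Sigma_n(s),\qquad\Vert M(t)g\Vert^2=(2+o(1))\,c(t)\,\Sigma_n^\zeta(s).
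\end{split}
\end{equation}
To evaluate the maximum, use Proposition \ref{outliers} c) for $j\leq j_0$ and the bound $X_j\pi_j(s)\leq C\pi_{j_0}(0.9)$ for $j>j_0$, and let $j_0\to\infty$.

\emph{Step 4: the range $s\geq1+\eta$, for fixed $\eta>0$.} By Lemma \ref{counts} e),
\[
\E\sum_{j\in J:\ \lambda_j\in\Omega,\ \xi_j\leq-m}\e^{(1+\eta)\xi_j}(1+|\zeta_j|^2)\leq C\eta^{-1}\e^{-\eta m}.
\]
We have $X_j\pi_j(s)\leq C\e^{(1+\eta)(\xi_j-\xi_1)}$, and $\xi_1$ is bounded in probability. So, for $m$ large, the terms of $\Sigma_n$ and $\Sigma_n^\zeta$ with $\xi_j\leq-m$ have a small sum, uniformly in $s$ and in large $n$. The number of other terms is bounded in probability, and each converges uniformly. By (\ref{three}), $P_n\to P$ and $H_n\to H$ uniformly on $[1+\eta,\infty)$.

\emph{Step 5: the range $0.9\leq s\leq1+\eta$.} Fix $\epsilon>0$. Let
\[
\Delta_k:=\sum_{j\leq k}X_j(|\zeta_j|^2-1),\qquad U:=\max_{k\leq|J|}\,(|\Delta_k|-\epsilon k)_+ .
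\]
Given $A$, with all $X_j\leq C$, the fourth moment of $\Delta_k$ is at most $Ck^2$. Hence $\Pp(U>u\mid A)\leq\sum_kCk^2(\epsilon k+u)^{-4}$, and $U$ is bounded in probability. The weights $\pi_j(s)$ decrease in $j$, and $\pi_1(s)=1$. Summation by parts gives
\[
|\Sigma_n^\zeta(s)-\Sigma_n(s)|\leq\epsilon\sum_{j\in J}\pi_j(s)+U\leq C\epsilon\,\Sigma_n(s)+U .
\]
Since $\Sigma_n$ decreases in $s$, we obtain, uniformly on $[0.9,1+\eta]$,
\[
P_n(s)+|H_n(s)-1|\leq C\epsilon+\frac{1+U}{\Sigma_n(1+\eta)}+o(1).
\]
By Step 4, $\Sigma_n(1+\eta)\to\Sigma(1+\eta)$. Since $\Gamma_j/j\to1$, we have $\Sigma(1+\eta)\to\infty$ almost surely as $\eta\to0$. The same summation by parts shows that $P(s)\to0$ and $H(s)\to1$ as $s\downarrow1$. Thus $P$ and $H$ are continuous on $[0,\infty]$, and $H$ is positive there. Letting $n\to\infty$, then $\eta\to0$, and then $\epsilon\to0$, we obtain uniform convergence on $[0,\infty)$.

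\emph{Step 6: the asymptotic condition numbers.} W.h.p., they are obtained by replacing $\e^{tA}$ with $Q(t)=2\re(\e^{\ii t\im\lambda_1}v_1w_1)$. By Proposition \ref{outliers} a), $\Vert Q(t)\Vert=1+o(1)$ and $\Vert Q(t)u\Vert=(\sqrt2+o(1))|w_1u|$ for real $u$. Since $w_1g=\zeta_1$ and $w_1g'=\zeta_1'$, the last assertion follows. \qed

\subsection{Proof of Theorem \ref{growth}}

We have just shown that $\sup_s|\log H_n(s)|$ is bounded in probability. So $K(t,y_0)^2\simeq nP_n$ by (\ref{KPH}). For $t\leq t_n$, use (\ref{Pn}) and Propositions \ref{short} and \ref{middle}. On $[1/\ell,1]$, the formulas for short and intermediate times agree up to factors $n^{o(1)}$. For $t\geq t_n$, (\ref{three}) gives $\Vert M(t)\Vert^2\simeq\sqrt n\,\e^{2tx_1}$. Since $\Sigma_n$ decreases, it also gives $1\geq P_n(s)\geq(1+o(1))P_n(1)\succeq1$. \qed

\subsection{Proof of Corollary \ref{cor}}

By passing to subsequences, we may assume that the angle between $y_0$ and $\widehat z_0$ converges. The variables $E_j=|\zeta_j|^2$ and $E_j'=|\zeta_j'|^2$ are exponential with mean one.

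a) The first claim holds because $\mathcal D_\vartheta=1$ on $[0,1]$. For the second, let $u=x^2$. The event $\mathcal D_{\pi/2}(s)\leq x$ is $\sum_j\Gamma_j^{-s}(E_j'-uE_j)\leq0$. The variable $E_j'-uE_j$ is exponential with probability $1/(1+u)$, and is $-u$ times an exponential variable otherwise. By thinning and scaling of the Poisson process, the sum has the law of $(1+u)^{-s}(Z-u^{1+s}Z')$. Here $Z,Z'$ are independent copies of $\sum_j\Gamma_j^{-s}E_j$, which is positive stable of index $1/s$. By Lamperti's formula (see \cite{Ja}), $(Z/Z')^{1/s}$ has the density
\[
\frac s\pi\cdot\frac{\sin(\pi/s)}{v^2+2v\cos(\pi/s)+1}=\frac s\pi\,\frac d{dv}\arg\bigl(1+v\e^{\ii\pi/s}\bigr),\qquad v>0 .
\]
Integrate up to $v=u^{1+1/s}$.

b) The function $\mathcal K$ is non-decreasing, and its supremum is $\mathcal K(\infty)=(2E_1)^{-1/2}$.

c) The ratio $K(st_n,y_0)/K_\infty(st_n,y_0)$ converges uniformly to $\mathcal K(s)/\mathcal K(\infty)$. On $[1,\infty]$, this limit increases continuously and strictly from $0$ to $1$. Hence $T_\epsilon/t_n$ converges to the point where it equals $1-\epsilon$. This point has no atoms, and it is at most $s$ if and only if $\sum_{j\geq2}(\Gamma_1/\Gamma_j)^sE_j\leq\beta E_1$. Given $\Gamma_1$, the points $\Gamma_j/\Gamma_1$, $j\geq2$, form a Poisson process of rate $\Gamma_1$ on $(1,\infty)$. So the probability of this event is
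\[
\E\exp\Bigl(-\frac1\beta\sum_{j\geq2}(\Gamma_1/\Gamma_j)^sE_j\Bigr)=\E\exp\Bigl(-\Gamma_1\int_1^\infty\frac{du}{1+\beta u^s}\Bigr).
\]
Since $\Gamma_1$ is exponential, the formula follows. \qed

\section{Conclusion}\label{S7}

We have described the relative conditioning of (\ref{ode}) at all times, for a real Gaussian matrix of dimension $n\to\infty$, the Euclidean norm, and data independent of the matrix.

\begin{itemize}
\item A given perturbation keeps its relative size until the time $t_n=\sqrt{(\log n)/2}$, and this time is sharp. See Corollary \ref{cor} a).
\item The worst perturbation is amplified from the start. Up to factors $n^{o(1)}$, the amplification follows a power law of exponent $3/4$ until it reaches $n^{3/8}$, and then climbs to $n^{1/2}$ at $t_n$. See Theorem \ref{growth}.
\item To leading order, $K_\infty(t,y_0)$ is the supremum of $K(t,y_0)$ over all times. See Corollary \ref{cor} b). This concerns the pointwise condition number only, since $\mathcal D_\vartheta$ need not be monotone.
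\item The asymptotic regime begins at a random multiple of $t_n$, whose limit law is given in Corollary \ref{cor} c).
\end{itemize}

We have not proved a rate of convergence. It should be expected to be slow, since the error bounds in \cite{CESX} for Theorem \ref{poisson} are logarithmic. The proofs use exact formulas for Gaussian matrices, and we make no claim for other distributions of the entries.

\appendix

\section{The estimates for the eigenvalues}\label{AppA}

In this appendix, we prove Lemmas \ref{counts}, \ref{linear} and \ref{overlaps}.

\subsection{The correlation functions}

Let $e(z):=\sum_{m=0}^{n-2}z^m/m!$ and
\[
\kappa(\mu,\nu):=\frac{\nu-\mu}{\sqrt{2\pi}}\,\e^{-(\mu^2+\nu^2)/2}\sqrt{\erfc(\sqrt2|\im\mu|)\erfc(\sqrt2|\im\nu|)}\;e(\mu\nu).
\]
By \cite{BS,SW}, the eigenvalues in $\Hh$ have the correlation functions
\[
\rho_k(\mu_1,\ldots,\mu_k)=\operatorname{Pf}\bigl[\mathbf K(\mu_i,\mu_j)\bigr]_{i,j=1}^k,\qquad
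\mathbf K(\mu,\nu)=\ii\begin{bmatrix}\kappa(\mu,\nu)&\kappa(\mu,\overline\nu)\\ \kappa(\overline\mu,\nu)&\kappa(\overline\mu,\overline\nu)\end{bmatrix}.
\]
Let $G$ be a Gamma variable of shape $n-1$. The density of the non-real eigenvalues is $\rho(\mu)=\phi(|\im\mu|)\,q(\mu)$, where
\[
q(\mu):=\pi^{-1}\Pp(G>|\mu|^2),\qquad\phi(\omega):=\sqrt{2\pi}\,\omega\,\e^{2\omega^2}\erfc(\sqrt2\,\omega).
\]
We have $1-1/(4\omega^2)\leq\phi(\omega)\leq\min\{1,\sqrt{2\pi}\,\omega\}$. With $u=|\mu|-\sqrt n$, the Chernoff bound and Stirling's formula give
\begin{equation}\label{qbounds}
\begin{split}
&|q(\mu)-\pi^{-1}\mathbf 1_{\{u\leq0\}}|\leq C\e^{-u^2},\\
&c\leq(1+u)\,\e^{2u^2}q(\mu)\leq C\qquad\text{for }0\leq u\leq\sqrt\ell .
\end{split}
\end{equation}

Let $\mathcal N(\mu,\nu):=|\kappa(\mu,\nu)|^2+|\kappa(\mu,\overline\nu)|^2$. Expanding the Pfaffian gives
\begin{equation}\label{rho2}
|\rho_2(\mu,\nu)-\rho(\mu)\rho(\nu)|\leq\mathcal N(\mu,\nu).
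\end{equation}
The function $k(\mu,\nu)=\pi^{-1}\e^{-(|\mu|^2+|\nu|^2)/2}e(\mu\overline\nu)$ is the kernel of an orthogonal projection in $L^2(\C)$, with diagonal $q$. So the symmetric function $\mathcal M(\mu,\nu):=|k(\mu,\nu)|^2+|k(\mu,\overline\nu)|^2$ satisfies
\begin{equation}\label{repro}
\int_\Hh\mathcal M(\mu,\nu)\,d\nu=q(\mu),\qquad\mathcal M(\mu,\nu)\leq2q(\mu)q(\nu).
\end{equation}
Let $h(\mu):=\max\{1,|\im\mu|\}$. We have $\e^{2\omega^2}\erfc(\sqrt2\,\omega)\leq\min\{1,1/\omega\}$ and $|\mu-\overline\nu|^2=|\mu-\nu|^2+4\im\mu\im\nu$. Hence, for $\mu,\nu\in\Hh$,
\begin{equation}\label{Nbound}
\mathcal N(\mu,\nu)\leq C\Bigl(1+\frac{|\mu-\nu|^2}{h(\mu)h(\nu)}\Bigr)\mathcal M(\mu,\nu).
\end{equation}

Finally, for every bounded measurable $\Phi:\Hh\to[-1,\infty)$,
\begin{equation}\label{fredholm}
\E\prod_{\lambda_j\in\Hh}\bigl(1+\Phi(\lambda_j)\bigr)\leq\exp\Bigl(\int_\Hh\Phi\rho+\frac12\iint_{\Hh^2}|\Phi(\mu)\Phi(\nu)|\,\mathcal N(\mu,\nu)\Bigr).
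\end{equation}
Indeed, the left-hand side is a Fredholm Pfaffian. By \cite{Ra}, its square is $\det(I+\mathcal T)$, where $\mathcal T$ is the finite-rank operator with kernel
\[
\operatorname{sign}\Phi(\mu)\,|\Phi(\mu)\Phi(\nu)|^{1/2}\begin{bmatrix}0&-1\\1&0\end{bmatrix}\mathbf K(\mu,\nu).
\]
Its trace is $2\int\Phi\rho$, and its squared Hilbert--Schmidt norm is twice the double integral in (\ref{fredholm}). Now use $|\det(I+\mathcal T)|\leq\exp(\re\tr\mathcal T+\frac12\Vert\mathcal T\Vert_{HS}^2)$. Regularized determinants were used for this ensemble in \cite{RS,CESX}.

\subsection{Proof of Lemma \ref{linear}}

By symmetry, assume $\im z\geq0$. The integral of $F_{z,r}$ on the line $\im\mu=\omega$ is at most $4/\max\{r,|\omega-\im z|\}$. Hence
\begin{equation}\label{Fh}
\int_\C\frac{F_{z,r}}h\leq C\,\frac{\log(2+r+\im z)}{r+\im z}\leq C(r+\im z)^{-1/2}.
\end{equation}

a) On $\Hh$, let $\widetilde F(\mu)=F(\mu)+F(\overline\mu)\leq2F_{z,r}(\mu)$ and $\Phi=\e^{\theta\widetilde F}-1$. Then $|\Phi|\leq C|\theta|F_{z,r}$ and $\Phi\leq\theta\widetilde F+C\theta^2F_{z,r}^2$. Also,
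\[
F_{z,r}(\mu)F_{z,r}(\nu)|\mu-\nu|^2\leq2F_{z,r}(\mu)+2F_{z,r}(\nu).
\]
By (\ref{repro}) and (\ref{Nbound}), the exponent in (\ref{fredholm}) is at most
\[
\theta\,\E L(F)+C\theta^2\Bigl(\int F_{z,r}^2+\int F_{z,r}/h\Bigr)\leq\theta\,\E L(F)+C\theta^2\sigma^2 .
\]

b) Let $m=\E N_B$. Apply (\ref{fredholm}) to $\Phi+(1+\Phi)\mathbf 1_B/m$. The product on the left is $\e^{\theta L(F)}(1+1/m)^{N_B}\geq\e^{\theta L(F)}N_B/m$. Compared with a), the exponent grows by at most
\[
C+\frac Cm\int_B\int_\Hh|\Phi(\nu)|\,\mathcal N(\mu,\nu)\,d\nu\,d\mu+\frac C{m^2}\iint_{B^2}\mathcal N .
\]
For $\mu\in B$, we have $q(\mu)\leq C\rho(\mu)$ and
\[
|\Phi(\nu)|\Bigl(1+\frac{|\mu-\nu|^2}{h(\mu)h(\nu)}\Bigr)\leq C|\theta|\Bigl(\frac1{r^2}+\frac1{\im z}\Bigr)\leq C .
\]
By (\ref{repro}) and (\ref{Nbound}), all three terms are bounded.

c) We have $|\rho-q|\leq1/h$, and the integral of $F_{z,r}$ on any circle is at most $4\pi/r$. Use (\ref{Fh}) and (\ref{qbounds}). \qed

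\subsection{Proof of Lemma \ref{counts}}

b) By \cite{EKS}, the density of the real eigenvalues is
\[
\frac{\Pp(G>\lambda^2)}{\sqrt{2\pi}}+\frac{|\lambda|^{n-1}\e^{-\lambda^2/2}}{\sqrt{2\pi}\,(n-2)!}\int_0^{|\lambda|}u^{n-2}\e^{-u^2/2}\,du .
\]
Extend the integral to $+\infty$. The second term becomes half the density of the $\chi$ distribution with $n$ degrees of freedom, evaluated at $|\lambda|$. The bound follows.

a) The bound for $\Vert A\Vert$ is classical. By b) and (\ref{qbounds}), the mean number of eigenvalues outside $\Omega$ tends to zero. The number of non-real eigenvalues in the unit disc centered at $z$ is at most $L(F_{z,1})$. This is at most $C\ell$ for all relevant $z$, by Lemma \ref{linear} c) and (\ref{crude}).

c), d) The set $\Omega\cap\{x\geq-R\}$ has area at most $Cn^{1/4}R^{3/2}$. Markov's inequality, applied for the powers of two $R$, gives the upper bound in c). For the lower bounds, let $Y=n^{1/4}R^{1/2}$ and use the rectangles
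\begin{gather*}
\{-R\leq x\leq-R/2,\ Y/4\leq\im\mu\leq Y/2\},\\
\{ab\leq x\leq ab+1,\ n^{1/4}\leq\im\mu\leq2n^{1/4}\}.
\end{gather*}
On the first, $|\mu|\leq\sqrt n$. On the second, $|\mu|\leq\sqrt n+ab+3$. By (\ref{qbounds}), the mean numbers of eigenvalues are at least $cn^{1/4}R^{3/2}$ and $n^{(1-a^2)/4-o(1)}$. On either rectangle, $\mathcal N\leq C\mathcal M$. By (\ref{rho2}) and (\ref{repro}), the variance is at most $C$ times the mean. Use Chebyshev's inequality.

e) If $\mu\in\Omega$ and $x=x(\mu)\geq0$, then $|\mu|-\sqrt n\geq x+(\im\mu)^2/(3\sqrt n)$. Integrating (\ref{qbounds}) in $\im\mu$, the density in $x\geq b/2$ is at most $Cn^{1/4}\gamma^{-3/4}\e^{-2x^2}$. Now use $2x^2\geq\gamma/2+\xi$, $dx=d\xi/(2\sqrt\gamma)$ and $n^{1/4}\gamma^{-5/4}\e^{-\gamma/2}\leq C$.

f) By b), w.h.p.\ no real eigenvalue enters the sum. Let $\Omega'=\Omega\cap\Hh\cap\{x\geq0.72\,b\}$. On this set, $q\leq Cn^{-0.1296}$. Its area is at most $\ell^Cn^{1/4}$, and $\int_{\Omega'}1/h\leq\ell^C$. By (\ref{rho2})--(\ref{Nbound}),
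\[
\iint_{\Omega'\times\Omega'}\min\{1,|\mu-\nu|^{-2}\}\,\rho_2(\mu,\nu)\leq\ell^Cn^{1/4-0.2592}=\ell^Cn^{-0.0092}.
\]
The pairs $(\mu,\overline\nu)$ with $\mu\neq\nu$ contribute no more, since $|\mu-\overline\nu|\geq|\mu-\nu|$. The pairs $(\mu,\overline\mu)$ contribute at most $C\int_{\Omega'}q/h$. By Markov's inequality, the sum with terms truncated at $1$ is at most $n^{-0.009}$ w.h.p. On this event, no term is truncated. \qed

\subsection{Proof of Lemma \ref{overlaps}}

We use two exact formulas. By \cite[Theorem 2.5]{WCF}, the measure $\E\sum_{\lambda_j\notin\R}f_j^2\delta_{\lambda_j}$ has the density
\[
\mathcal O(\mu)=\frac1\pi\Bigl(1+\frac{\phi(|\im\mu|)}{4(\im\mu)^2}\Bigr)\,\E(G-|\mu|^2)_+ .
\]
(The definitions in \cite{WCF} carry a factor $1/n$, but the formulas given there for $\rho$ and $\mathcal O$ are those of the unnormalized sums.) By \cite[Theorem 2.1]{Fy}, the pairs $(u,\lambda)=(f_j^2-1,\lambda_j)$ with $\lambda_j\in\R$ have the mean density
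\[
\mathcal P(u,\lambda)=\frac{\e^{\lambda^2/(2(1+u))}}{2\sqrt{2\pi}\,u^2}\Bigl(\frac u{1+u}\Bigr)^{\frac{n+1}2}\sum_{k=0}^{n-1}\e^{-\lambda^2}\frac{\lambda^{2k}}{k!}\Bigl(n-1-k+\frac k{1+u}\Bigr).
\]

Since $G$ has a log-concave density, $\E[G-v\mid G>v]$ decreases in $v$. It is at most $C\sqrt n$ at $v=n$. Therefore
\[
\mathcal O(\mu)\leq C\bigl(1+|\im\mu|^{-1}\bigr)\bigl(\sqrt n+(n-|\mu|^2)_+\bigr)q(\mu).
\]
W.h.p., no non-real eigenvalue has $|\im\mu|\leq1/n$, and we remove this region from $\Omega$. The integral of $\mathcal O$ over the remaining set is at most $Cn^2$. Over its part with $m\leq x<m+1$, where $m\geq-R_0$, it is at most $\ell^Cn^{3/4}\e^{-2m_+^2}$, by (\ref{qbounds}). There are $O(\ell^3)$ relevant values of $m$. Markov's inequality gives both claims for the non-real eigenvalues.

If $|\lambda^2-n|\leq U$ and $\sqrt n\leq U\leq u$, then $\mathcal P(u,\lambda)\leq CU/u^2$. This follows from $u/(1+u)\leq\e^{-1/(1+u)}$ and from the mean and variance of the Poisson distribution. Taking $U=n$, we see that w.h.p.\ $f_j\leq n^2$ for all real eigenvalues. Taking $U=2\sqrt n\,R_0$, we see that w.h.p.\ $f_j^2\leq n^{0.6}$ for the real eigenvalues in $S$. By Lemma \ref{counts} b), w.h.p.\ there are at most $\ell^4$ of these, and they all have $x_j\leq\ell^{1/4}$. So they also satisfy the second claim. \qed

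\section{The moments of the powers}\label{AppB}

The next lemma is proved by the usual reduction of Wick pairings to diagrams (compare \cite{FS}). Related counts for long words in real Gaussian matrices appear in \cite{Fe,Prod}. We include a proof of the form that we need.

\begin{lemma}\label{moments}
Let $B=A/\sqrt n$ and fix an integer $p\geq1$. For large $n$ and $1\leq k\leq\sqrt{n/\ell}$,
\[
\E\tr\bigl(B^k(B^T)^k\bigr)^p\leq C_p\,n\,k^{p-1}.
\]
\end{lemma}

\begin{proof}
Represent the trace by a polygon with $2pk$ sides. The corners carry the summation indices. Each side is an entry of $B$, directed from its row index to its column index. There are $2p$ \emph{runs} of $k$ equally directed sides, separated by $2p$ \emph{turning corners}. By Wick's formula, the expectation is a sum over the pairings of the sides. Glue paired sides, respecting their directions. This gives a connected directed graph with $pk$ edges and $pk+1-\chi$ vertices, for some $\chi\geq0$. The pairing contributes $n^{1-\chi}$. It suffices to show that at most $C_p^{\chi+1}k^{2\chi+p-1}$ pairings have a given $\chi$, since the sum over $\chi$ is then geometric with ratio $C_pk^2/n\to0$.

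At a vertex of degree $d$, the $d$ corners join the $d$ half-edges in a cycle. A non-turning corner joins an incoming half-edge to an outgoing one, and a turning corner joins two of the same type. So the number $m$ of turning corners at the vertex satisfies $m\leq d$ and $m\equiv d\pmod2$.

Erase the vertices with $d=2$ and $m=0$, merging their edges. We obtain a pairing of a smaller polygon, again with $2p$ runs. Its graph has $E$ edges and $E+1-\chi$ vertices, of which $u\leq2p$ are leaves. The original pairing is determined by the smaller one and by the lengths of its edges. At each remaining vertex, the parity condition gives
\[
1\leq\frac{d-2}2+\frac m2+\mathbf 1_{\{d=1\}}.
\]
Summing over the vertices, we obtain $E+1-\chi\leq(\chi-1)+p+u$, that is, $E\leq2\chi+p+u-2$.

Each run has total length $k$. A leaf is a turning corner, and the two sides of its edge are the ends of the two adjacent runs. If $u\geq1$, disregard one leaf. The other leaves have distinct edges and link the runs into disjoint paths. Starting from one end of each path, the equations for the runs determine the lengths of these edges from all the other lengths. So there are $F=E-(u-1)_+$ free lengths, with $F\leq2\chi+p-1$ and $E\leq F+2p$. They are positive integers with sum at most $pk$, which leaves at most $(pk)^F/F!$ choices.

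For given $E$, there are at most $4^E$ ways to divide the $2E$ sides into runs, and at most $2^EE!$ pairings. Since $E!/F!\leq E^{2p}$, the total is at most
\[
\sum_{E\leq2\chi+3p}8^EE^{2p}(pk)^{2\chi+p-1}\leq C_p^{\chi+1}k^{2\chi+p-1}.\qedhere
\]
\end{proof}

\end{document}
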